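# Optimal Multiway Ratio and Normalized Cuts Have a Giant Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiway ratio cut and normalized cut are designed to divide a graph into $K$ clusters of comparable size. We prove that on proximity graphs of data clouds their minimizers fail to do so once $K$ is large. In every dimension $d\ge2$, a single cluster contains at least a fraction $\theta_d>0$ of the data in every part of the domain. This holds whenever $1\ll K\ll\varepsilon^{-d}$, where $\varepsilon$ is the connectivity radius. We also find the asymptotics of the optimal value, for which this range is sharp, and the limiting spatial distribution of the clusters. In the plane the giant cluster is unique and holds exactly the fraction $(2\sqrt3-\pi)/(\sqrt\pi+\sqrt[4]{12})^2\approx2.44\%$ of the data. Almost all the other clusters are then regular hexagons with rounded corners.

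## 1. Introduction

Graph-based clustering looks for a partition of a data set that cuts few edges of a similarity graph. To keep the cut from isolating a handful of points, the cut of each cluster is divided by its size. The resulting ratio and normalized cuts are called *balanced*, since the denominators are expected to produce clusters of comparable size [16, 18]. They have even been criticized for enforcing balance too strongly [15].

García Trillos, Slepčev, von Brecht, Laurent and Bresson [8] proved that, for fixed $K$, optimal $K$-way ratio cuts of a random sample converge to minimizers of a continuum partition problem. This moves the question of what the method returns to the continuum, but does not answer it. We study that question for large $K$ and find that optimal cuts are not balanced: one cluster keeps a fixed fraction of the data as $K\to\infty$.

The reason is that each cluster contributes one term to the objective, whatever its size. If one cluster takes over the corners of all the others, one term gets worse and $K-1$ terms get better. Two difficulties stand between this observation and a theorem. First, the optimal shapes are unknown for $d\ge3$, so we must show that every nearly optimal arrangement leaves gaps. Second, whether the gaps go to one cluster or to many is invisible at the leading order of the energy, and hence to $\Gamma$-convergence.

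**Background on consistency of graph cuts and on Cheeger clusters.** The results of [8] rest on the $\Gamma$-convergence theorem of [7]. For two-way cuts, Müller and Penrose [14] reached the connectivity scale in all dimensions, and García Trillos, Murray and Thorpe [6] obtained rates. Davis and Sethuraman [5] treated modularity clustering. These results concern a bounded number of clusters. Turning disjoint sets into a partition by giving the leftover to one of them is a device known from higher-order Cheeger inequalities [12].

The continuum problem that governs our limit was introduced by Caroccia [3]. He proved that its minimizers are regular and, for $d\le7$, leave a nonempty uncovered set, without a bound on its measure. He also conjectured the hexagonal value of the optimal constant in the plane. That value was established for convex cells in [2], and for the maximum in place of the sum by Bucur and Fragalà [1], using the honeycomb inequality of Hales [10]. Our planar theorem needs the structure of all approximate minimizers, which we derive in Section 7 with ideas from [1, 3, 10]. The results in general dimension are independent of that section.

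### 1.1. Graph partitioning

Let $X_n=\{x_1,\dots,x_n\}$ be an i.i.d. sample from a measure $\nu$ with density $\rho$ on a domain $D\subset\mathbb R^d$. Given a kernel $\eta$ and a radius $\varepsilon_n$, set
$$w_{ij}=\eta\Big(\frac{|x_i-x_j|}{\varepsilon_n}\Big),\qquad \operatorname{Cut}(Y)=\sum_{x_i\in Y}\sum_{x_j\notin Y}w_{ij},\qquad \operatorname{vol}(Y)=\frac1n\sum_{x_i\in Y}m_i .$$
For the *ratio cut*, $m_i=1$. For the *normalized cut*, $m_i$ is the degree $\sum_jw_{ij}$ divided by $n\varepsilon_n^d\int\eta(|z|)\,dz$. An *optimal cut* is a partition of $X_n$ into $K$ nonempty sets that attains
$$\mathcal C_{n,K}=\min\sum_{k=0}^{K-1}\frac{\operatorname{Cut}(Y_k)}{\operatorname{vol}(Y_k)} .\tag{1.1}$$

### 1.2. Continuum packing

Write $P(E)$ for the perimeter of $E\subset\mathbb R^d$, $|E|$ for its Lebesgue measure, and $q(E)=P(E)/|E|$ for its *quotient*. Define
$$h_d=\inf\Big\{k^{-1-1/d}\sum_{j=1}^kq(E_j)\ :\ k\ge1,\ E_1,\dots,E_k\subset(0,1)^d\text{ disjoint}\Big\}.\tag{1.2}$$
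The sets need not cover the cube. The isoperimetric inequality and Jensen's inequality give $0<h_d<\infty$.

### 1.3. Partitioning of data clouds into many clusters

**Informal statement of the main results.** *Suppose that $n\varepsilon_n^d\gg\log n$ and $1\ll K\ll\varepsilon_n^{-d}$. Then (1.1) behaves locally like the packing problem (1.2). Almost surely, every optimal cut has a cluster that contains a fraction at least $\theta_d>0$ of the points in each open subset of $D$. If $d=2$, the fraction tends to $0.0244\ldots$ and all other clusters are small.*

**Remark 1** (Optimality of the range of $K$). We show that $\mathcal C_{n,K}$ is of order $n^2\varepsilon_n^{d+1}K^{1+1/d}$. For $K\le n/2$, a partition with $K-1$ singletons costs $O(Kn^2\varepsilon_n^d)$. This is of smaller order when $K\varepsilon_n^d\to\infty$, so the asymptotics fail there.

**Remark 2** (Fixed $K$). The theorems allow $K$ to grow arbitrarily slowly. By a diagonal argument, almost surely, for each sufficiently large fixed $K$ and all large $n$, every optimal cut has a cluster with at least $\theta_dn/2$ points. So the phenomenon is already present in the setting of [8].

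**Remark 3.** For $d\ge3$ the constant $\theta_d$ comes from a compactness argument and is not explicit. In those dimensions we also do not prove that there is only one macroscopic cluster.

### 1.4. Outline

Section 2 collects the continuum tools, and Section 3 states the main results. Section 4 compares graph cuts with perimeters. Section 5 finds the optimal value and the distribution of the clusters. Section 6 establishes the giant cluster, and Section 7 treats the plane.

## 2. Continuum packing: rigorous setting

### 2.1. Perimeter

Sets are identified up to null sets, and $q(\emptyset)=\infty$. We use the following facts from [13]. Intersecting a set of finite measure with a convex set does not increase its perimeter. The isoperimetric inequality gives $q(E)\ge c_d|E|^{-1/d}$. Finally,
$$P(A\cup B)+P(A\cap B)\le P(A)+P(B),\qquad P(A\setminus B)+P(B\setminus A)\le P(A)+P(B).\tag{2.1}$$
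Graph cuts also satisfy (2.1).

Put $g=h_d^d$. For $t>0$ define the *gain* of a set by
$$\varphi_t(E)=\big((d+1)t-d\,q(E)\big)^+,\qquad\varphi=\varphi_1 .$$
For disjoint subsets $E_j$ of a cube $Q$,
$$\sum_j\varphi_t(E_j)\le t^{d+1}|Q|/g .\tag{2.2}$$
Indeed, if $k$ of the sets have positive gain, (1.2) bounds the sum by $(d+1)tk-d\,h_dk^{1+1/d}|Q|^{-1/d}$, and we maximize over $k$.

We also use
$$q^-(E)=\inf_{F\subset E}q(F),\qquad e(E)=\sup_{F\subset E}\big(q(E)|F|-P(F)\big)\le\big(q(E)-q^-(E)\big)|E| .\tag{2.3}$$
Suppose that $\Lambda>q(E)$ and that $S$ minimizes $P-\Lambda|\cdot|$ among subsets of $E$. Comparing $S$ with $E$ gives
$$|E\setminus S|\le\frac{e(E)}{\Lambda-q(E)} .\tag{2.4}$$

### 2.2. Two constructions of $\Lambda$-minimizers

A set $F$ is a *$\Lambda$-minimizer* if $P(F)\le P(W)+\Lambda|F\triangle W|$ for all $W$. The first construction uses the total variation model with $L^1$ fidelity [4].

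**Lemma 4** (Regularization). *For a subset $A$ of a cube $Q$, let $\mathcal R_\Lambda A$ be a minimizer of $P(F)+\Lambda|F\triangle A|$ of least measure. Then $\mathcal R_\Lambda A$ is a $\Lambda$-minimizer contained in $Q$. Disjoint sets have disjoint regularizations.*

*Proof.* Intersecting with $Q$ lowers the functional, so existence follows by compactness. The triangle inequality gives $\Lambda$-minimality.

Let $F_1,F_2$ be the regularizations of disjoint sets $A_1,A_2$, and remove $F_1\cap F_2$ from both. The sum of the perimeters does not increase, by (2.1). Neither does the sum of the fidelity terms, since a point lies in at most one $A_i$. Thus $F_1\setminus F_2$ is again a minimizer, and so $|F_1\cap F_2|=0$. ∎

The second construction adapts an argument from [3].

**Lemma 5** (Saturation). *Let $E_1,\dots,E_m$ be disjoint subsets of a cube $Q$, and let $0<\Lambda_j\le\Lambda$. Let $S_j$ minimize $J_j(F)=P(F)-\Lambda_j|F|$ among subsets of $E_j$. Put $S_0=\mathbb R^d\setminus Q$ and $J_0(F)=P(F)+\Lambda|\mathbb R^d\setminus F|$. There are disjoint sets $C_j\supset S_j$, $0\le j\le m$, such that:*

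1. *$C_j$ minimizes $J_j$ among sets disjoint from all the other $C_i$;*
2. *$P(W\setminus C)\le P(W)+\Lambda|W\cap C|$ for every $W$ and every union $C$ of some of the $C_i$;*
3. *each $C_j$ is a $\Lambda$-minimizer.*

*The same holds on a finite graph, without the index $0$, with a multiple of $\operatorname{Cut}$ in place of $P$ and $\operatorname{vol}$ in place of $|\cdot|$.*

*Proof.* Choose disjoint $C_j\supset S_j$ that minimize $\sum_jJ_j(C_j)$. Each $S_j$, including $S_0$, minimizes $J_j$ among its own subsets. If $W$ is disjoint from the other $C_i$, then (2.1) gives
$$J_j(W)\ge J_j(W\cup S_j)+J_j(W\cap S_j)-J_j(S_j)\ge J_j(C_j).$$
This is (1). By (2.1) and (1),
$$P(W\setminus C_i)\le P(W)+P(C_i)-P(C_i\setminus W)\le P(W)+\Lambda|W\cap C_i| ,$$
and iterating gives (2). For (3), apply (1) to $W\setminus\bigcup_{i\ne j}C_i$ and then use (2). ∎

### 2.3. Background on $\Lambda$-minimizers

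We represent a $\Lambda$-minimizer $F$ by the support of $\mathbf 1_F$. The following facts are in [13, Chapters 21 and 28].

- $|F\cap B(x,r)|\ge c_dr^d$ for $x\in F$ and $r\le1/\Lambda$.
- A sequence of $\Lambda_i$-minimizers with $\Lambda_i\to0$ has a subsequence converging in $L^1_{\rm loc}$ to a locally perimeter minimizing set.
- The blow-ups of such a set at a boundary point converge, along subsequences, to perimeter minimizing cones.
- If $d=2$, then $\partial F$ is a one-dimensional $C^1$ manifold.

We also use Simon's strict maximum principle [17]: if $G\subset G'$ are locally perimeter minimizing sets whose boundaries are connected and have a common point, then $G=G'$.

**Lemma 6.** *There is $a=a(d,\Lambda)>0$ such that no closed ball of radius $a$ meets three pairwise disjoint $\Lambda$-minimizers.*

*Proof.* Suppose there are counterexamples centered at $0$ with radii $a_i\to0$. Dilate by $a_i^{-1/2}$ and pass to a limit. We obtain disjoint perimeter minimizing sets $G_1,G_2,G_3$ with $|G_k\cap B(0,r)|\ge c_dr^d$ for all $r$. After a simultaneous blow-up they are cones, so their boundaries are connected and contain $0$. The maximum principle gives $G_1=\mathbb R^d\setminus G_2$, which leaves no room for $G_3$. ∎

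## 3. Assumptions and statements of main results

We keep the hypotheses of [8] on the domain, the density and the kernel. The set $D\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain. The density $\rho$ is continuous and lies between two positive constants. The kernel $\eta:[0,\infty)\to[0,\infty)$ satisfies:

- **(K1)** $\eta$ is positive and continuous at $0$;
- **(K2)** $\eta$ is non-increasing;
- **(K3)** $\sigma_\eta=\int_{\mathbb R^d}\eta(|z|)|z_1|\,dz<\infty$.

The radius and the number of clusters $K=K_n$ satisfy
$$\varepsilon_n\to0,\qquad \frac{n\varepsilon_n^d}{\log n}\to\infty,\qquad K\to\infty,\qquad K\varepsilon_n^d\to0.\tag{3.1}$$
Let $f=1$ for the ratio cut and $f=\rho$ for the normalized cut. Put
$$\omega=\rho/f,\qquad Z=\int_D\omega^{-d}\,dx,\qquad \mu=h_d(K/Z)^{1/d}.$$

The three theorems hold on a single event of probability one, simultaneously for all sequences $K_n$ as in (3.1) and all choices of optimal cuts $(Y_0,\dots,Y_{K-1})$. **We label the clusters so that $Y_0$ has the largest value of $\operatorname{Cut}/\operatorname{vol}$.**

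**Theorem 7** (Optimal value and distribution of clusters). *We have*
$$\lim_{n\to\infty}\frac{\mathcal C_{n,K}}{n^2\varepsilon_n^{d+1}K^{1+1/d}}=\frac{\sigma_\eta}2\,h_d\,Z^{-1/d}.$$
*Let $\pi_k$ be the probability measure on $Y_k$ proportional to $\operatorname{vol}$. Then $K^{-1}\sum_k\pi_k$ converges weakly to $Z^{-1}\omega^{-d}dx$.*

Thus the ratio cut places its clusters with density proportional to $\rho^{-d}$, most densely where the data are scarcest. The normalized cut places them uniformly. For $K$-means the corresponding density is proportional to $\rho^{d/(d+2)}$ [9].

The main result is the following.

**Theorem 8** (Giant cluster). *There is $\theta_d>0$, depending only on $d$, such that for every open $U\subset D$,*
$$\liminf_{n\to\infty}\frac{\#(Y_0\cap U)}n\ge\theta_d\,\nu(U).\tag{3.2}$$
*Moreover, fix $V>1$ and let $\mathcal C^V_{n,K}$ be the minimum in (1.1) over partitions whose clusters have at most $Vn/K$ points. Then $\liminf_n\mathcal C^V_{n,K}/\mathcal C_{n,K}>1$.*

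Let $H\subset\mathbb R^2$ be the set of points within distance $1$ of a solid regular hexagon of area $\pi$.

**Theorem 9** (The plane). *Let $d=2$. Then*
$$\frac1n\sum_{x\in Y_0}\delta_x\rightharpoonup\frac{2\sqrt3-\pi}{(\sqrt\pi+\sqrt[4]{12})^2}\ \nu,\qquad \max_{k\ge1}\frac{\#Y_k}n\to0 .$$
*For all but $o(K)$ indices $k$ there is a set $H_k$ similar to $H$ with $\#\big(Y_k\triangle(X_n\cap H_k)\big)=o(\#Y_k)$, uniformly in $k$.*

Below, $c,C>0$ do not depend on $n$, and $c_d,C_d$ depend only on $d$. Error terms are uniform over the sets and cubes under consideration.

## 4. From discrete to continuum

### 4.1. Spreading the sample over the domain

As in [14], choose dyadic numbers $\delta_n$ with $\delta_n/\varepsilon_n\to0$ and $n\delta_n^d/\log n\to\infty$. Take the dyadic cubes of side $\delta_n$ contained in $D$, and attach each remaining point of $D$ to a nearest one. Since $D$ is Lipschitz, this partitions $D$ into boxes of diameter at most $C\delta_n$ and measure at least $\delta_n^d$.

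By Chernoff's bound and the Borel–Cantelli lemma, almost surely every box $B$ contains $(1+o(1))n\nu(B)$ sample points. We fix a sample with this property for the rest of the paper.

Divide each box into parts of equal $\nu$-measure, one part $D_i$ for each $x_i$ in the box. Then $\nu(D_i)=(1+o(1))/n$ and $D_i\subset B(x_i,C\delta_n)$. For $Y\subset X_n$ put $\hat Y=\bigcup_{x_i\in Y}D_i$.

There are $\varepsilon_\pm=(1+o(1))\varepsilon_n$ such that
$$(1-o(1))\,\eta\Big(\frac{|x-y|}{\varepsilon_-}\Big)\le w_{ij}\le(1+o(1))\,\eta\Big(\frac{|x-y|}{\varepsilon_+}\Big)\qquad(x\in D_i,\ y\in D_j).\tag{4.1}$$
This follows from (K2) when $|x-y|\ge\sqrt{\delta_n\varepsilon_n}$, and from (K1) otherwise. In particular $c\le m_i\le C$ and
$$\sum_{i,j}w_{ij}|x_i-x_j|\le Cn^2\varepsilon_n^{d+1}.\tag{4.2}$$

### 4.2. Localization

Normalize the cut by
$$\operatorname{Per}(Y)=\frac{2\operatorname{Cut}(Y)}{\sigma_\eta n^2\varepsilon_n^{d+1}\mu},\qquad q(Y)=\frac{\operatorname{Per}(Y)}{\operatorname{vol}(Y)} .$$
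Define $\varphi_t$, $q^-$ and $e$ for subsets of $X_n$ by the formulas of Section 2.1. The first claim of Theorem 7 says that the minimum of $\sum_kq(Y_k)$ is $K+o(K)$.

Choose a family $\mathcal Q$ of dyadic cubes of a common side $s_n\to0$, with $s_nK^{1/d}\to\infty$, such that:

- the tripled cubes $3Q$ lie in $D$;
- the oscillation of $\rho$ on each $3Q$ is $o(1)$;
- the cubes cover $D$ up to measure $o(1)$.

This is possible because $\rho$ is uniformly continuous on compact subsets of $D$. For large $n$, each $Q\in\mathcal Q$ is the union of the $D_i$ with $x_i\in Q$.

A subscript $Q$ on a function denotes its value at the center of $Q$. We dilate each cube separately and set
$$Q^*=\frac\mu{\omega_Q}Q,\qquad Y^Q=\frac\mu{\omega_Q}(\hat Y\cap Q),\qquad v_Q=\rho_Qf_Q\Big(\frac{\omega_Q}\mu\Big)^d .$$
Then $v_Q\asymp1/K$, $\min_Q|Q^*|\to\infty$, and $\sum_Q|Q^*|=(1+o(1))gK$.

To return to the graph we use random rounding. Choose independent points $z_i\in D_i$ with laws proportional to $\nu$. For $F\subset Q^*$ let $F^\sharp=\{x_i:(\mu/\omega_Q)z_i\in F\}$. Disjoint sets have disjoint roundings.

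**Lemma 10.** *There are $\Lambda_n\to\infty$ such that the following hold for all $Y\subset X_n$ and $Q\in\mathcal Q$.*

*(a) We have $\operatorname{vol}(Y\cap Q)=(1+o(1))v_Q|Y^Q|$. For $\Lambda\le\Lambda_n$, the set $F=\mathcal R_\Lambda Y^Q$ satisfies*
$$P(F)+\Lambda|F\triangle Y^Q|\le(1+o(1))\operatorname{Per}(Y\cap Q)/v_Q .$$

*(b) For $F\subset Q^*$,*
$$\mathbb E\operatorname{Per}(F^\sharp)\le(1+o(1))v_QP(F),\qquad\mathbb E\operatorname{vol}\big(F^\sharp\triangle(Y\cap Q)\big)=(1+o(1))v_Q|F\triangle Y^Q| .$$
*If $|F|\ge c$, then $\operatorname{vol}(F^\sharp)=(1+o(1))v_Q|F|$ with probability $1-o(1/K)$.*

*(c) For each $M$ there is $c>0$ such that, for large $n$, $q(Y)\le M$ implies $\operatorname{vol}(Y)\ge c/K$.*

*Proof.* (a) By (4.1), $m_i=(1+o(1))f_Q$ for $x_i\in Q$, which gives the volume formula.

For the second claim we mollify, as in [6, 7]. Put $A=Y^Q$ and $I=\operatorname{Per}(Y\cap Q)/v_Q$. Let $\bar\varepsilon=\varepsilon_-\mu/\omega_Q$, which tends to $0$, and let $N(z)=\|\mathbf 1_A(\cdot+z)-\mathbf 1_A\|_1$. For each fixed $R$, (4.1) gives
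$$\int_{|z|\le R}\eta(|z|)N(\bar\varepsilon z)\,dz\le(\sigma_\eta+o(1))\,\bar\varepsilon I .$$
Since $N$ is subadditive and $\eta\ge c$ near $0$, it follows that $N(z)\le C(|z|+\bar\varepsilon)I$ for all $z$.

Let $u$ be the mollification of $\mathbf 1_A$ at scale $\bar\varepsilon^{1/2}$. Then $\|u-\mathbf 1_A\|_1\le C\bar\varepsilon^{1/2}I$ and $\|D^2u\|_1\le C\bar\varepsilon^{-1/2}I$. Taylor's formula gives
$$\bar\varepsilon\int|z\cdot\nabla u|\le N(\bar\varepsilon z)+C\bar\varepsilon^{3/2}|z|^2I .$$
Integrate against $\eta(|z|)$ over $|z|\le R$. As $R$ is arbitrary, $\int|\nabla u|\le(1+o(1))I$.

Take $\Lambda_n=(\varepsilon_nK^{1/d})^{-1/4}$. By the coarea formula,
$$\int_0^1\Big(P(\{u>t\})+\Lambda|\{u>t\}\triangle A|\Big)dt=\int|\nabla u|+\Lambda\|u-\mathbf 1_A\|_1\le(1+o(1))I .$$
Some level set therefore satisfies the claimed bound, and so does the minimizer $F$.

(b) Let $A\subset Q$ be the undilated copy of $F$. By independence and (4.1),
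$$\mathbb E\operatorname{Cut}(F^\sharp)\le(1+o(1))\,n^2\int_A\int_{D\setminus A}\eta(|x-y|/\varepsilon_+)\,d\nu(y)\,d\nu(x).$$
Now use $\|\mathbf 1_A(\cdot+z)-\mathbf 1_A\|_1\le\int_{\partial^*A}|z\cdot\mathbf n|$, where $\mathbf n$ is the unit normal. The pairs with $|x-y|>s_n$ are negligible by (K3), and on the other pairs $\rho=(1+o(1))\rho_Q$. This proves the first claim. The second is immediate from the definitions. The last is Chernoff's bound, since $n/K\gg\log n$.

(c) The domain $D$ is a finite union of bi-Lipschitz images of the unit cube. Let $A$ be the preimage of $\hat Y$ in one such chart. Define $N(z)$ as before, but integrate only over those $x$ for which $x$ and $x+z$ both lie in the cube. By convexity, $N(kz)\le kN(z)$ for $k\in\mathbb N$.

By (4.1), the mean of $N$ over $B(0,c\varepsilon_n)$ is at most $C\varepsilon_n\mu\operatorname{Per}(Y)$. Hence its mean over $B(0,\sqrt d\,s)$ is at most $Cs\mu\operatorname{Per}(Y)$ for $s\ge\varepsilon_n$. If $1/s\in\mathbb N$ and $|A|\le s^d/2$, summing over the subcubes $B$ of side $s$ gives
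$$|A|\le2s^{-d}\sum_B|A\cap B|\,|B\setminus A|\le Cs\mu\operatorname{Per}(Y).$$
Thus $\operatorname{vol}(Y)\le cs^d$ implies $q(Y)\ge1/(Cs\mu)$. Choose $s\asymp K^{-1/d}$ with $Cs\mu<1/M$. ∎

We record two consequences. Write $E^Q(Y)=\mathcal R_{\Lambda_n}Y^Q$. If $q(Y\cap Q)\le M$, then (a) and the isoperimetric inequality give
$$|E^Q(Y)\triangle Y^Q|=o(|Y^Q|),\qquad q(E^Q(Y))\le q(Y\cap Q)+o(1),\qquad|Y^Q|\ge c_dM^{-d}.\tag{4.3}$$
Next, (b) with $F=Q^*$ gives
$$\operatorname{Per}(X_n\cap Q)=o(v_Q|Q^*|),\qquad\text{and hence}\qquad\sum_Q\operatorname{Per}(X_n\cap Q)=o(1).\tag{4.4}$$
The *pieces* of $Y$ are the sets $Y\cap Q$ and the set $Y\setminus\bigcup_QQ$. By (4.4), splitting any family of disjoint sets into pieces increases the total of $\operatorname{Per}$ by $o(1)$.

## 5. Asymptotics of multiway cuts

This section proves Theorem 7.

### 5.1. Liminf inequality

Write $\langle\zeta\rangle_Y$ for the mean of a function $\zeta$ over $Y$ with respect to $\operatorname{vol}$.

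**Proposition 11.** *Let $\zeta$ be positive and continuous on $\overline D$. Let $Y_j\subset X_n$ be disjoint and nonempty, and put $\alpha_{jQ}=\operatorname{vol}(Y_j\cap Q)/\operatorname{vol}(Y_j)$. Then*
$$\sum_j\varphi_{\langle\zeta\rangle_{Y_j}}(Y_j)\le\sum_Q\sum_j\alpha_{jQ}\,\varphi_{\zeta_Q}(Y_j\cap Q)+o(K),\tag{5.1}$$
$$\sum_j\varphi_{\zeta_Q}(Y_j\cap Q)\le\big(\zeta_Q^{d+1}+o(1)\big)|Q^*|/g\qquad\text{for each }Q\in\mathcal Q.\tag{5.2}$$

*Proof.* By Lemma 10(c), every set or piece with positive gain has volume at least $c/K$. So there are $O(K)$ such pieces, and only $o(K)$ of them lie outside the cubes. For (5.1) we may discard the $Y_j$ with zero gain.

Let $b_j$ be the increase in $\operatorname{Per}$ when $Y_j$ is split into pieces. The volume-weighted mean of the quotients of its pieces is $q(Y_j)+b_j/\operatorname{vol}(Y_j)$, and
$$\sum_j b_j/\operatorname{vol}(Y_j)\le CK\sum_jb_j=o(K).$$
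Convexity of the positive part and uniform continuity of $\zeta$ now give (5.1).

For (5.2), apply (2.2) to the disjoint sets $E^Q(Y_j)$ and use (4.3). ∎

For any $K$ disjoint nonempty sets, the proposition gives
$$(d+1)\sum_k\langle\zeta\rangle_{Y_k}-d\sum_kq(Y_k)\le\frac KZ\int_D\zeta^{d+1}\omega^{-d}\,dx+o(K).\tag{5.3}$$
Taking $\zeta=1$, we obtain
$$\sum_kq(Y_k)\ge K-o(K).\tag{5.4}$$

Call a sequence of families of disjoint sets *efficient* if $\sum_j\varphi(Y_j)\ge K-o(K)$. For an efficient family, (5.1) and (5.2) show that the cubes with
$$\sum_j\varphi(Y_j\cap Q)\ge(1-o(1))|Q^*|/g\tag{5.5}$$
cover $D$ up to measure $o(1)$, provided the $o(1)$ in (5.5) decays slowly enough. We call these cubes *good*.

### 5.2. Limsup inequality

Fix $\tau>0$. By (1.2) there is a cube of volume $gk/(1+\tau)$ that contains $k$ disjoint sets with mean quotient at most $1+\tau$. Fill each $Q^*$ with translates of this cube. This yields $(1+\tau+o(1))K$ sets, with finitely many shapes.

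Round all these sets. By Lemma 10(b) and Markov's inequality, there is an outcome in which every rounded set has volume of order $1/K$ and the quotients add up to at most $(1+\tau)^3K+o(K)$.

Keep $K-1$ of the rounded sets, and let all remaining vertices form the last cluster. It contains at least $\tau K/2$ discarded sets, so its volume is bounded below. Its perimeter is at most the sum of the other perimeters, which is bounded. Hence its quotient is $O(1)$. Since $\tau$ is arbitrary, the minimum of $\sum_kq(Y_k)$ is at most $K+o(K)$.

### 5.3. Conclusion of the proof of Theorem 7

Together with (5.4), this shows that optimal cuts satisfy
$$\sum_kq(Y_k)=K+o(K).\tag{5.6}$$
This is the first claim, and it implies that optimal cuts are efficient.

For $\psi\in C(\overline D)$ and small $t$, use (5.3) with $\zeta=1+t\psi$. By (5.6),
$$\frac tK\sum_k\langle\psi\rangle_{Y_k}\le\frac tZ\int_D\psi\,\omega^{-d}\,dx+O(t^2)+o(1).$$
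Let $n\to\infty$ and then $t\to0$ from both sides. This gives the second claim. ∎

## 6. The giant cluster

### 6.1. Outline of the proof

We first show that nearly optimal packings by $\Lambda$-minimizers leave a fixed fraction of space uncovered. By Lemma 6 they have no triple junctions. A packing with neither gaps nor triple junctions must be nested, and a nested packing can be improved by dilation.

Saturation and regularization transfer this to families of graph sets with small total defect $\sum_je(Y_j)$. Finally, exchange arguments show that all clusters of an optimal cut, except one, form such a family.

### 6.2. Gaps in the continuum

**Proposition 12.** *For each $\Lambda$ there is $\theta=\theta(d,\Lambda)>0$ with the following property. Let $Q$ be a cube with $|Q|\ge1/\theta$. Let $F_j\subset Q$ be disjoint $\Lambda$-minimizers with $\sum_j\varphi(F_j)\ge(1-\theta)|Q|/g$. Then $|Q\setminus\bigcup_jF_j|\ge\theta|Q|$.*

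*Proof.* Suppose not. Then there is a sequence of packings with $|Q|\to\infty$, total gain $(1-o(1))|Q|/g$, and uncovered measure $o(|Q|)$. Constants in this proof depend only on $d$ and $\Lambda$.

**Step 1: Cells.** Let $a$ be as in Lemma 6. For each component $U$ of the open $a$-neighborhood of $F_j$, call $F_j\cap U$ a *cell*, with *neighborhood* $U$. The cells of $F_j$ are at distance at least $2a$ from each other. Hence each cell is a $\Lambda$-minimizer, and passing to cells does not decrease the total gain.

By the density estimate, each cell has measure at least $c$, and its neighborhood has diameter at most $C$ times its measure. By Lemma 6, no point lies in the closures of three neighborhoods.

Fix $V\ge V_0:=4g(d+1)$. Call a cell *small* if its measure is at most $V$. The neighborhoods of small cells have diameter at most $\Delta=CV$.

Call a small cell *clean* if every point within distance $\Delta$ of it lies in some neighborhood. Near any other small cell there is a ball of radius $a$ that meets no cell. The uncovered part of the $(\Delta+a)$-neighborhood of $Q$ has measure $o(|Q|)$, and each point is near a bounded number of small cells. Hence only $o(|Q|)$ small cells are not clean.

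**Step 2: Nesting.** Link two small cells if their neighborhoods meet, and call the connected classes *groups*. We claim that the group of a clean cell has diameter at most $\Delta$.

For a neighborhood $U$, let $\tilde U$ be the complement of the unbounded component of $\mathbb R^d\setminus\overline U$. It has the same diameter as $U$. Its boundary is connected, by the unicoherence of $\mathbb R^d$.

Let $U_0$ be the neighborhood of a clean cell. Among neighborhoods $U$ of small cells with $\tilde U\supset U_0$, choose one of largest diameter. The set $\partial\tilde U\subset\partial U$ is covered by the other neighborhoods, since it lies within $\Delta$ of the clean cell. No point of it lies in two of them. By connectedness it lies in a single neighborhood $U'$ and meets no other.

Since $U'$ is open and contains $\partial\tilde U$, we have $\tilde U'\supset\tilde U$ and $\operatorname{diam}U'>\operatorname{diam}U$. By the choice of $U$, the cell of $U'$ is not small. The union of the neighborhoods in our group is connected, contains $U_0$, and avoids $\partial\tilde U$. So it lies in $\tilde U$, which proves the claim.

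**Step 3: Dilation.** Let $N(V)$ be the number of cells that are not small. Delete them, losing at most $(d+1)N(V)$ in gain. Dilate each group that contains a clean cell by the factor $1+a/(2\Delta)$ about one of its points. Points move by at most $a/2$, while different groups are at distance at least $2a$. So the new cells are disjoint, and they lie in a cube of volume $(1+o(1))|Q|$.

At least $2|Q|/V_0$ cells have positive gain, so at least $|Q|/V_0$ of these have measure at most $V_0$. Their quotients are at least $c$, by the isoperimetric inequality. The gain of each clean one therefore increases by at least $c/V$. Applying (2.2) to the new packing gives
$$N(V)\ge c|Q|/V-o(|Q|)\qquad\text{for each fixed }V\ge V_0,$$
with $c$ independent of $V$.

On the other hand, $\sum_{V=1}^\infty N(V)$ is at most the total measure of the cells, and hence at most $|Q|$. This contradicts the divergence of $\sum1/V$. ∎

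### 6.3. Gaps in the graph

**Proposition 13.** *There is $\theta_d>0$ with the following property. Let $(Y_j)_{j\ge1}$ be an efficient family with $q(Y_j)\le20$ for all $j$ and $\sum_je(Y_j)\to0$. Then $Y_0=X_n\setminus\bigcup_{j\ge1}Y_j$ satisfies (3.2).*

*Proof.* Apply Lemma 5 on the graph with $\Lambda_j=21$. We obtain sets $S_j\subset Y_j$ and disjoint graph $21$-minimizers $C_j\supset S_j$. By (2.4),
$$\sum_j\operatorname{vol}(Y_j\setminus S_j)\to0.\tag{6.1}$$
Fix a good cube $Q$, and let $t_Q$ be the fraction of its sample points that lie in no $S_j$. By (6.1), it suffices to prove that $t_Q\ge\theta_d$ for large $n$.

Put $I_j=\operatorname{Per}(C_j\cap Q)/v_Q$. For $W\subset X_n\cap Q$, compare $C_j$ with $(C_j\setminus Q)\cup W$. This gives
$$I_j\le v_Q^{-1}\Big(\operatorname{Per}(W)+21\operatorname{vol}\big(W\triangle(C_j\cap Q)\big)\Big)+b_j,\tag{6.2}$$
where $v_Qb_j=\operatorname{Per}(C_j\cap Q)+\operatorname{Per}(C_j\setminus Q)-\operatorname{Per}(C_j)$. By (4.4), $\sum_jb_j=o(|Q^*|)$. Taking $W=\emptyset$ shows that $\sum_jI_j\le22|Q^*|$.

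Let $F_j=\mathcal R_{42}C_j^Q$ and $d_j=|F_j\triangle C_j^Q|$. The $F_j$ are disjoint $42$-minimizers in $Q^*$. Lemma 10(a) gives
$$P(F_j)+42d_j\le(1+o(1))I_j .$$
Taking expectations in (6.2) with $W=F_j^\sharp$ gives
$$I_j\le(1+o(1))\big(P(F_j)+21d_j\big)+b_j .$$
Hence $\sum_jd_j=o(|Q^*|)$, and so
$$\Big|Q^*\setminus\bigcup_jF_j\Big|\le(t_Q+o(1))|Q^*| .\tag{6.3}$$

Both $Y_j$ and $C_j$ contain $S_j$, so $\sum_j|Y_j^Q\triangle C_j^Q|\le(2t_Q+o(1))|Q^*|$. Using (6.2) with $W=Y_j\cap Q$, we find $\beta_j\ge0$ such that
$$P(F_j)\le\frac{\operatorname{Per}(Y_j\cap Q)}{v_Q}+\beta_j,\qquad|F_j|\ge\frac{\operatorname{vol}(Y_j\cap Q)}{v_Q}-\beta_j,\qquad\sum_j\beta_j\le(50t_Q+o(1))|Q^*| .$$
If $\varphi(Y_j\cap Q)>0$, then $\operatorname{vol}(Y_j\cap Q)/v_Q\ge c_d$ by (4.3). It follows that $\varphi(F_j)\ge\varphi(Y_j\cap Q)-C_d\beta_j$ for every $j$. Since $Q$ is good,
$$\sum_j\varphi(F_j)\ge\big(1-C_dt_Q-o(1)\big)|Q^*|/g .\tag{6.4}$$
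By Proposition 12 with $\Lambda=42$, the bounds (6.3) and (6.4) force $t_Q\ge\theta_d$ for some $\theta_d>0$ depending only on $d$. ∎

### 6.4. Conclusion of the proof of Theorem 8

We check the hypotheses of Proposition 13 for the clusters $Y_1,\dots,Y_{K-1}$ of an optimal cut. They are efficient by (5.6). We use repeatedly that the quotient of a disjoint union is at most the larger of the two quotients.

**Step 1: $q(Y_k)\le20$ for $k\ge1$.** Apply (5.1) to the clusters with positive gain. This gives a cluster $Y$ and a cube $Q$ with $q(Y)\le3/2$ and $q(Y\cap Q)\le3/2$.

Let $B$ be the intersection of $E^Q(Y)$ with a half-space that bisects it, so that $P(B)\le P(E^Q(Y))$. By (4.3), Lemma 10(b) and Markov's inequality, there is a rounding such that $Y'=Y\cap B^\sharp=(B\cap Y^Q)^\sharp$ satisfies
$$\operatorname{vol}(Y')=(\tfrac12+o(1))\operatorname{vol}(Y\cap Q),\qquad\operatorname{Per}(B^\sharp)\le\tfrac52\operatorname{vol}(Y\cap Q).$$
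By (2.1), $\operatorname{Per}(Y')\le4\operatorname{vol}(Y\cap Q)$. Thus $q(Y')\le8+o(1)$ and $q(Y\setminus Y')\le11+o(1)$, so splitting $Y$ costs less than $20$.

If two clusters had quotients above $20$, merging them would save more than $20$. Merging them and splitting $Y$ would then give a better partition into $K$ sets.

**Step 2: Defects of clusters of moderate size.** Apply (5.4) to subsets of the clusters that attain $q^-$. With (5.6), this gives
$$\sum_k\big(q(Y_k)-q^-(Y_k)\big)=o(K).$$
By (2.3), if $V_n\to\infty$ slowly enough, the clusters with $\operatorname{vol}(Y_k)\le V_n/K$ have total defect $o(1)$.

**Step 3: Defects of large clusters.** Let $k\ge1$ and $\operatorname{vol}(Y_k)>V_n/K$. Take a cubic grid of side $s=V_n^{1/(2d)}K^{-1/d}$, the same for all such $k$. By (4.2) and averaging over translations, we may position it so that the edges it cuts contribute at most $C/(\mu s)=o(1)$ to $\operatorname{Per}$. The vertices in a grid cube have volume at most $\tau\operatorname{vol}(Y_k)$, where $\tau=CV_n^{-1/2}\to0$.

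Let $W\subset Y_k$ be nonempty and contained in one grid cube. We claim that
$$q(W)\ge q(Y_k)-60\tau.\tag{6.5}$$
We may assume that $q(W)\le q(Y_k)$. Then, by Step 1 and the choice of $Y_0$,
$$q(Y_k\setminus W)\le\frac{1+\tau}{1-\tau}\,q(Y_k)\le q(Y_0)+60\tau .$$
Moving $Y_k\setminus W$ into $Y_0$ therefore raises $q(Y_0)$ by at most $60\tau$, and it replaces $q(Y_k)$ by $q(W)$. Optimality gives (6.5).

Now take subsets that attain the defects $e(Y_k)$ of the large clusters. Split them along the grid and apply (6.5) to each part. The sum of these defects is at most $60\tau+o(1)$, which tends to $0$. Proposition 13 now gives (3.2).

**Step 4: The price of balance.** Suppose that the last claim of the theorem fails. Along a subsequence there are then partitions that satisfy (5.6) and have all volumes at most $CV/K$. By the argument of Step 2, their total defect tends to $0$.

For these partitions $\sum_k(d+1-d\,q(Y_k))=K-o(K)$, while $\sum_k\varphi(Y_k)\le K+o(K)$ by Proposition 11. So only $o(K)$ clusters have quotient above $20$, and together they contain $o(n)$ points. This contradicts Proposition 13, applied to the remaining clusters. ∎

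## 7. The planar case

Let $d=2$. The regular $N$-gon of area $\pi$ has perimeter $p_N=2\sqrt{\pi N\tan(\pi/N)}$. Thus $|H|=P(H)=2\pi+p_6$, with $p_6=6.5978\ldots$. Put
$$\delta=\frac1{\sqrt3}-\frac\pi6=0.05375\ldots,\qquad g_*=|H|+6\delta=(\sqrt\pi+\sqrt[4]{12})^2=13.2035\ldots$$
The set $H$ is inscribed in a regular hexagon of area $g_*$. Tiling by such hexagons shows that $g\le g_*$.

By [11], a convex planar body has a unique subset of least quotient. It is the union of the discs of radius $r$ contained in the body, where $r$ is such that the inner parallel body at distance $r$ has area $\pi r^2$. Hence $H$ is the only subset of that hexagon with quotient at most $1$.

Theorem 9 will follow from a description of all nearly optimal packings.

**Proposition 14.** *We have $g=g_*$. Consider squares $Q$ with $k=|Q|/g\to\infty$, and disjoint sets $E_j\subset Q$ with $\sum_j\varphi(E_j)\ge k-o(k)$. Then one can select $k+o(k)$ of the sets, called regular, with the following properties.*

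1. *Each regular set has quotient $1+o(1)$ and differs from a congruent copy of $H$ by measure $o(1)$.*
2. *If $E$ is the union of the regular sets, then $P(G)\ge7|G|-9|G\cap E|-o(k)$ for all $G\subset Q$.*

### 7.1. Saturated packings

Let $E_j$, $j\ge1$, be disjoint subsets of a square $Q$, and choose radii with $2/3\le r_j<1/q(E_j)$. Put $r_0=2/3$. Apply Lemma 5 with $\Lambda_j=1/r_j$ and $\Lambda=3/2$. The sets $S_j$ are nonempty because $J_j(E_j)<0$. We describe the sets $C_j$ by arguments like those used for exact minimizers in [1, 3].

Each $\partial C_j$ is a finite union of disjoint Jordan curves. They are $C^{1,1}$, since $\Lambda$-minimality bounds the distributional curvature. Orient each curve $\gamma\subset\partial C_j$ with $C_j$ on its left, and assign to it the radius $r=r_j$. Put $\chi=1$ if $\gamma$ is counterclockwise and $\chi=-1$ otherwise. No point lies on three curves, and two curves can meet only tangentially.

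By Lemma 5(1), the curvature of $\gamma$ is at most $1/r$, with equality on the *free* part of $\gamma$, where it touches no other curve. So the free part consists of circular arcs of radius $r$.

Each free arc has opening angle at most $\pi$. Otherwise we could push a semicircle outward by a small distance $t$, inserting two straight segments. This adds $2t$ to the perimeter and $2rt$ to the area. It would produce another minimizer with a straight piece of free boundary, which is impossible.

There are finitely many free arcs. Otherwise short ones would accumulate at a contact point of two curves. Write the two curves locally as graphs. Over a short free arc the gap between them would be positive and convex and would vanish at both ends, which is impossible.

Thus $\gamma$ consists of $N$ free arcs alternating with $N$ closed contact arcs, which we call *edges*. An edge may be a point. If $N=0$, we regard all of $\gamma$ as one edge. Each edge belongs to exactly two curves, with opposite orientations.

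At each end, a free arc meets a free arc of another curve in a cusp. So the free arcs form closed chains, which we orient with the uncovered set on the left. A chain becomes a Jordan curve when its cusps are clipped. If its arcs have opening angles $\alpha_1,\dots,\alpha_m$, its total turning is $\sum_i(\pi-\alpha_i)\ge0$. Therefore
$$\sum_{i=1}^m(\pi-\alpha_i)=2\pi,\qquad m\ge3 .\tag{7.1}$$
All chains are thus counterclockwise, and their interiors partition the uncovered set. We call these interiors *voids*.

By (7.1), the centers of the arcs of a void $V$ form a convex polygon $\Pi$, whose sides pass through the cusps. Comparing winding numbers shows that $\Pi$ is the disjoint union of $V$ and the $m$ circular sectors. Since $\Pi$ is convex, the $m$ full discs have disjoint interiors.

### 7.2. Redistributing the area

For an oriented arc, its *bulge* is the signed area enclosed by the arc followed by its chord. We use the isoperimetric inequalities for closed curves and for closed $N$-gons, both of which hold for signed area.

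An arc of length $\ell$, chord length $c$ and bulge $x$ satisfies
$$|x|\le\frac{\ell^2}{2\pi},\qquad x^2\le\frac{\ell^3(\ell-c)}6 .\tag{7.2}$$
For the first bound, close the arc with its image under a half-turn about the midpoint of the chord. For the second, parametrize it by arc length as $(z_1,z_2)$ with the chord along the first axis. Then $|x|=|\int(z_1-\bar z_1)z_2'|$, where $\bar z_1$ is the mean of $z_1$. Now apply Cauchy–Schwarz with $\int(z_1-\bar z_1)^2\le\ell^3/12$ and $\int z_2'^2\le2\int(1-z_1')=2(\ell-c)$.

As in [10], we move area across each edge according to a truncation of its bulge $x_e$. Define
$$t(x)=\operatorname{sgn}(x)\min\{|x|,\sqrt{|x|}\},\qquad\lambda=\frac{p_6}{2\pi}=1.050\ldots,\qquad\beta=0.082,\qquad v(r)=3-\frac2r .$$
By (7.2), $\lambda|t(x)|\le0.42\,\ell$. Let $\psi(r)=\delta\min\{v(r),1.02\}$ for $r\le1.2$, and $\psi(r)=0$ for $r>1.2$.

For a curve $\gamma$ of length $|\gamma|$, and for a void $V$ whose arcs have radii $r_1,\dots,r_m$, define the *excesses*
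$$X_\gamma=r|\gamma|+\lambda\sum_et(x_e)+\beta(N-6\chi)+N\psi(r)-g_*v(r)\mathbf 1_{\chi=1},$$
$$X_V=|V|-\sum_{i=1}^m\psi(r_i)+2\beta(m-3).$$

When we add all the excesses, the terms with $t$ and $\psi$ cancel. So do the terms with $\beta$. Indeed, $\sum N=\sum m$. The turning along edges cancels in pairs, so (7.1) gives $2\pi\sum\chi=\pi\sum(m-2)$.

The sets $C_j$, $j\ge1$, and the voids fill $\mathbb R^2\setminus C_0$. Since $J_0(C_0)\le J_0(S_0)$, we obtain
$$\begin{aligned}g_*\sum_{\gamma:\chi=1}v(r)+\sum_{j\ge1}\big(|C_j|-r_jP(C_j)\big)+\sum_\gamma X_\gamma+\sum_VX_V&=|\mathbb R^2\setminus C_0|+\tfrac23P(C_0)\\&\le|Q|+\tfrac23P(Q).\end{aligned}\tag{7.3}$$
The terms $|C_j|-r_jP(C_j)$ are nonnegative by Lemma 5(1). We now show the same for the excesses.

**Lemma 15.** *Every void has $X_V\ge0$. If $|V|>1/5$, then $|V|\le CX_V$.*

*Proof.* **Case $m=3$.** Let $\vartheta_i$ be the half-angles of the triangle $\Pi$. Its incircle passes through the cusps, so $|V|=\sum_ir_i^2F(\vartheta_i)$, where $F(\vartheta)=\tan\vartheta-\vartheta$.

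The function $F^{1/3}$ is convex. Indeed, with $s=\tan\vartheta$, the condition $FF''\ge\frac23F'^2$ reads $\int_0^s\frac{y^2}{1+y^2}dy\ge\frac{s^3}{3(1+s^2)}$. The inequalities of Hölder and Jensen give
$$|V|\Big(\sum_i\frac1{r_i}\Big)^2\ge\Big(\sum_iF(\vartheta_i)^{1/3}\Big)^3\ge27F(\pi/6)=27\delta .$$
Since $h^{-2}\ge3-2h$ for $h>0$, we get $|V|\ge\delta\sum_iv(r_i)\ge\sum_i\psi(r_i)$. The second claim follows from $\sum_i\psi(r_i)<0.165$.

**Case $m\ge4$.** The power of a point $z$ with respect to the disc $B(c_i,r_i)$ is $|z-c_i|^2-r_i^2$. The power cell of a disc is the set where its power is least. It is convex and contains the disc.

Start at a cusp on disc $i$ and move into $\Pi$ along the common tangent. At distance $y$, both tangent discs have power $y^2$. Since the discs cover $\partial\Pi$, a third disc reaches the same power before we reach $\partial\Pi$. At the first such point, the circle of radius $y$ around it is orthogonal to three disjoint discs of radii at least $2/3$. Hence $3\arctan\frac2{3y}\le\pi$, that is, $y\ge y_0:=2/(3\sqrt3)$.

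So the point at distance $y_0$ lies in the interior of $\Pi$ and in the power cell of disc $i$. Consider the open region between disc $i$ and its two tangents from this point. All powers are positive there, so the region avoids $\partial\Pi$ and lies in $V$. The regions for different $i$ lie in different power cells. For $r=r_i\le1.2$ the area of the region is
$$\int_0^{y_0}\frac{ry^2}{r^2+y^2}\,dy\ge\frac{ry_0^3}{3(r^2+y_0^2)}\ge0.0143 .$$
Since $\psi\le0.0549$ and $2\beta(m-3)\ge0.041m$, we get $X_V\ge0.0004\,m$. Finally, $|V|\le X_V+0.055m\le CX_V$. ∎

**Lemma 16.** *Every curve has $X_\gamma\ge\max\{0,\ 0.37\,r|\gamma|-41\}$. If $X_\gamma\to0$ along a sequence of curves, then eventually $\chi=1$, and $r\to1$. Moreover, the interior of $\gamma$ then lies within distance $o(1)$ of a congruent copy of $H$.*

*Proof.* We have $\lambda\sum_e|t(x_e)|\le0.42|\gamma|\le0.63\,r|\gamma|$. This gives the linear bound, and it gives $X_\gamma\ge6\beta$ when $\chi=-1$. Assume from now on that $\chi=1$.

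**Step 1: The inner parallel curve.** Removing from $C_j$ everything inside $\gamma$ cannot lower $J_j$. So $\gamma$ encloses an area $A\ge r|\gamma|$.

Following [1], let $\Gamma$ be the inner parallel curve at distance $r$, which may intersect itself. Since the curvature is at most $1/r$, its length is $L=|\gamma|-2\pi r$. Its signed area is $A-r|\gamma|+\pi r^2\ge\pi r^2$. The free arcs collapse to points, and the edges become arcs of $\Gamma$ with bulges $y_e$.

We have $y_e\le x_e$. Indeed, as an edge moves inward at unit speed, its bulge has derivative $-\ell+\frac12(\mathbf t_1+\mathbf t_2)\cdot\mathbf c\le0$. Here $\ell$ is its current length, $\mathbf c$ its current chord vector, and $\mathbf t_1,\mathbf t_2$ are the unit tangents of $\gamma$ at its ends.

Let $T^\pm=\sum_et(y_e)^\pm$, $\xi^\pm=T^\pm/(\pi r^2)$ and $\xi=\xi^+-\xi^-$. Put $G=L/r+\frac12p_6\xi$. Then
$$X_\gamma\ge(2\pi+G)r^2+\beta(N-6)+N\psi(r)-g_*v(r).\tag{7.4}$$

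**Step 2: Rough bounds.** Reflect the arcs with negative bulge in their chords, as in [10]. The isoperimetric inequality gives $L/r\ge2\pi\sqrt{1+2\xi^-}$. Also $\lambda T^-\le0.42L$. Therefore
$$G-\tfrac12p_6\xi^+\ge\max\Big\{2\pi\sqrt{1+2\xi^-}-\tfrac12p_6\xi^-,\ \ 2\pi\Big(1-\frac{0.42}r\Big)\sqrt{1+2\xi^-}\Big\}.$$
The first expression is concave in $\xi^-$. At $0,\ 0.2,\ 0.5,\ 2.4,\ 3.4$ it is at least $2\pi,\ 6.77,\ 7.2,\ 7.2,\ 2\pi$, respectively. The second exceeds $2\pi$ when $\xi^-\ge3.4$, and it exceeds $7.2$ when $\xi^-\ge2.4$ and $r\ge0.85$. Thus always
$$G\ge2\pi+\tfrac12p_6\xi^+,\tag{7.5}$$
and for $r\ge0.85$,
$$\xi^-\ge0.2\ \Rightarrow\ G\ge6.77,\qquad\xi^-\ge0.5\ \Rightarrow\ G\ge7.2.\tag{7.6}$$

By (7.4) and (7.5),
$$X_\gamma\ge4\pi r^2-g_*v(r)+\lambda T^++\beta(N-6).$$
The convex function $4\pi r^2-g_*v(r)$ is at least $-0.65$ everywhere, and at least $0.49$ outside $[0.85,1.2]$.

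If $N\le2$, the chords enclose no area, so $T^+\ge t(\pi r^2)\ge1.18$ and $X_\gamma>0.09$. If $N\ge3$ and either $T^+\ge1$ or $r\notin[0.85,1.2]$, then $X_\gamma>0.15$. We may therefore assume that
$$N\ge3,\qquad0.85\le r\le1.2,\qquad T^+<1 .$$

**Step 3: Bounds on $G$.** Now $y_e\le t(y_e)$ for every $e$. Dilate $\Gamma$ by $1/r$, and write $L$ for its new length and $c$ for the total length of its chords. The polygon of chords has signed area at least $\pi(1-\xi)$. Hence $c\ge p_N\sqrt{1-\xi}$.

For $N=3,4$, by (7.5) and (7.6), either $G\ge7.1$ or $\xi\in[-0.5,0.25]$. On that interval we minimize the concave function $p_N\sqrt{1-\xi}+\frac12p_6\xi$. This gives $G\ge7.1$ for $N=3$ and $G\ge6.96$ for $N=4$.

Let $N\ge5$ and suppose that $G\le6.75$. Then $\xi^+<0.15$ and $\xi^-<0.2$. In particular $T^-<1$, so no bulge is truncated. Also $L\le7.41-\frac12p_6\xi^+$.

By (7.2), the complement in $\Gamma$ of any one arc has length at least $\pi\sqrt{2(1-\xi^+)}\ge4.44-\frac12p_6\xi^+$. So each arc has length $\ell_e\le2.97$, and $\sum_e\ell_e^3\le65.4$. The second bound in (7.2) and Cauchy–Schwarz give
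$$L-c\ge6(\pi\xi)^2/65.4\ge0.9\,\xi^2 .$$
For $\xi\le0.15$ we have $\sqrt{1-\xi}\ge1-\xi/2-0.1354\,\xi^2$. Hence
$$G\ge p_N+\tfrac12(p_6-p_N)\xi+(0.9-0.1354\,p_N)\xi^2.$$
For $N=6$ we conclude that
$$G\ge\min\{6.75,\ p_6+0.006\,\xi^2\}.\tag{7.7}$$
For $N\ne6$ we obtain $G\ge G_N$ as in the table, using (7.5) when $N\ge9$. The last row bounds $s_N:=G_N-p_6+(\beta+\delta)(N-6)$ from below.

| $N$ | 3 | 4 | 5 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|
| $G_N$ | 7.1 | 6.96 | 6.74 | 6.49 | 6.43 | $2\pi$ |
| $s_N\ge$ | 0.09 | 0.09 | 0.006 | 0.027 | 0.10 | 0.09 |

**Step 4: Dependence on the radius.** Put $u=v(r)-1$. Then $r^2-v(r)=\frac14r(r+2)u^2\ge0.6u^2$.

For $N\ne6$, insert $\psi\ge\delta(1-u^-)$ in (7.4). This gives
$$X_\gamma\ge s_N+(2\pi+G_N-g_*)u-N\delta u^-+7.5u^2 .$$
The two linear terms together are at least $-0.64|u|$ for $N\le9$, and at least $-0.19|u|$ for $N=5$. For $N\ge9$ the bound increases with $N$. Hence $X_\gamma>0.004$ whenever $N\ne6$.

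For $N=6$, use $(u-0.02)^+\le12.5u^2$ in (7.4):
$$X_\gamma\ge(G-p_6)r^2+|H|\big(r^2-v(r)\big)-6\delta(u-0.02)^+\ge(G-p_6)r^2+3u^2\ge0 .$$

Finally, suppose that $X_\gamma\to0$. Then eventually $N=6$, and $r\to1$ and $G\to p_6$. By (7.7), $\xi\to0$, so $L\to p_6$. The hexagon of chords has area at least $\pi-o(1)$ and perimeter at most $p_6+o(1)$. Up to rigid motions it converges to the regular hexagon of area $\pi$. So does $\Gamma$, since $L-c\to0$. As $\gamma$ lies within distance $r$ of $\Gamma$, the last claim follows. ∎

### 7.3. Proof of Proposition 14

Each $C_j$ with $j\ge1$ has a curve with $\chi=1$. Apply (7.3) to the sets with positive gain and let $r_j\uparrow1/q(E_j)$. By Lemmas 15 and 16,
$$g_*\sum_j\varphi(E_j)\le|Q|+\tfrac23P(Q).$$
Take any packing in (1.2), dilate it to have mean quotient $1$, and tile a large square with copies of it. The last inequality gives $g\ge g_*$, so $g=g_*$.

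Now consider the packings in the statement, and let $\tau\to0$ sufficiently slowly. Keep the sets with $(1+\tau)q(E_j)\le3/2$, and put $1/r_j=(1+\tau)q(E_j)$. Only $O(k)$ sets have positive gain, so $\sum_jv(r_j)\ge k-o(k)$. Hence everything on the left of (7.3), beyond $g\sum_jv(r_j)$, adds up to $o(k)$. Applying (2.2) to subsets of the $E_j$ also gives $\sum_j(q(E_j)-q^-(E_j))=o(k)$.

Call $j\ge1$ *regular* if $\partial C_j$ is a single curve $\gamma$ and
$$X_\gamma\le\tau,\qquad q(E_j)-q^-(E_j)\le\tau^2 .$$

By Lemma 16, the curves with $X_\gamma>\tau$ number $o(k)$ and satisfy $\sum r|\gamma|=o(k)$. They include all curves of $C_0$. Every other curve has $\chi=1$, $v(r)=1+o(1)$ and $r|\gamma|\le C$. By (7.3), only $o(k)$ of these belong to sets with more than one curve.

It follows that there are $o(k)$ irregular indices and $k+o(k)$ regular ones, and that the irregular $C_j$ have total area $o(k)$. Also $P(C_0)=o(k)$, so (7.3) gives $|Q\cap C_0|=o(k)$.

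Let $j$ be regular. Then $q(E_j)=1+o(1)$, and $|E_j\setminus S_j|=o(|E_j|)$ by (2.3) and (2.4). The set $S_j\subset C_j$ has quotient at most $1+o(1)$, and $C_j$ lies within distance $o(1)$ of a copy of $H$. By compactness and the uniqueness property of $H$, the sets $S_j$, $C_j$ and $E_j$ all differ from this copy by measure $o(1)$. This proves (1).

For (2), let $G'=G\setminus\bigcup_{j\ge0}C_j$.- By the preceding paragraphs, $|G\setminus G'|\le|G\cap E|+o(k)$.
- By Lemma 5(2), $P(G')\le P(G)+\frac32|G\setminus G'|$.
- The closures of distinct voids meet in finitely many points, so $P(G')=\sum_VP(G'\cap V)$.
- If $|V|\le1/5$, the isoperimetric inequality gives $P(G'\cap V)\ge\sqrt{20\pi}\,|G'\cap V|\ge7|G'\cap V|$.
- By Lemma 15, the remaining voids have total area $o(k)$.

These bounds combine to give (2). ∎

### 7.4. Conclusion of the proof of Theorem 9

**Step 1: Regular clusters.** In each good square $Q^*$, apply Proposition 14 to the sets $E^Q(Y_k)$ with $\varphi(Y_k\cap Q)>0$. Its hypothesis holds by (4.3) and (5.5). The errors are uniform, since the proposition applies to any sequence of good squares. We obtain $(1+o(1))|Q^*|/g$ regular pieces in each good square, and $K+o(K)$ in all.

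By (5.1) and (4.3), the sum of $\alpha_{kQ}\varphi(E^Q(Y_k))$ over all pieces $Y_k\cap Q$ with positive gain is at least $K-o(K)$. By (2.2), the same sum without the factors $\alpha_{kQ}$ is at most $K+o(K)$. Hence all but $o(K)$ regular pieces have $\alpha_{kQ}=1-o(1)$.

These pieces belong to distinct clusters, which we call *regular*. Since $D_i\subset B(x_i,o(K^{-1/2}))$, Proposition 14(1) and (4.3) give the last claim of the theorem. By Theorem 8, $Y_0$ is not regular.

**Step 2: $q(Y_k)\le6$ for $k\ge1$.** By (5.6), some regular cluster $Y$ has $q(Y)\le1+o(1)$. Let $B$ be one half of its copy of $H$, cut off by a line through the center and intersected with $Q^*$. Then $P(B)\le P(H)=|H|$.

By Lemma 10(b), there is a rounding for which $Y\cap B^\sharp$ and $Y\setminus B^\sharp$ both have volume $(\frac12+o(1))\operatorname{vol}(Y)$, and $\operatorname{Per}(B^\sharp)\le1.1\operatorname{vol}(Y)$. The perimeters of these two sets add up to at most $\operatorname{Per}(Y)+2\operatorname{Per}(B^\sharp)$. So splitting $Y$ raises the energy by at most $q(Y)+4.4+o(1)<6$. The merging argument of Section 6.4 proves the claim.

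**Step 3: The remaining clusters are negligible.** Let $G$ be the union of the irregular clusters other than $Y_0$. By Step 2 and (4.4),
$$\sum_Q\operatorname{Per}(G\cap Q)\le6\operatorname{vol}(G)+o(1).$$
By Lemma 4, $E^Q(G)$ is disjoint from $E^Q(Y_k)$ for every regular cluster $Y_k$. Only $o(K)$ regular pieces belong to other clusters. Apply Proposition 14(2) to $E^Q(G)$ in each good square, use Lemma 10(a), and sum with the weights $v_Q$. This gives
$$\sum_Q\operatorname{Per}(G\cap Q)\ge7\operatorname{vol}(G)-o(1).$$
Hence $\operatorname{vol}(G)\to0$. Regular clusters have volume $O(1/K)$, so $\max_{k\ge1}\#Y_k/n\to0$.

**Step 4: The mass of $Y_0$.** In each good square the regular pieces contain the fraction $|H|/g+o(1)$ of the sample points. Up to $o(n)$ points in total, all the other points belong to $Y_0$. The squares shrink to points and exhaust $D$. So $n^{-1}\sum_{x\in Y_0}\delta_x$ converges weakly to
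$$\Big(1-\frac{|H|}g\Big)\nu=\frac{2\sqrt3-\pi}{(\sqrt\pi+\sqrt[4]{12})^2}\ \nu .\qquad∎$$
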